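# The smoothed complexity of multidimensional global optimization with Lipschitz derivatives

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Global minimization of a function with Lipschitz derivatives in $N$ variables, with guaranteed accuracy $\varepsilon$, takes on the order of $\varepsilon^{-N/2}$ trials in the worst case. This paper shows that the expected cost becomes logarithmic, for every such function, once a small random linear term is added. Let the domain be the unit cube, let the second derivatives lie between known bounds $-L$ and $M\ge L$, and let the random coefficients be independent and uniform on an interval of length $\sigma$. Then $(1+L/\sigma)^{N/2}\ln(2MN/\varepsilon)$ exact function values suffice on average, up to a factor polynomial in $N$ and $\ln(2M/L)$. For $\sigma\le M/2$, a lower bound holds for all methods that guarantee the accuracy, even with exact derivatives. When $M\ge NL$ and $\varepsilon$ is small, it has the same exponential factor. For all $M\ge L$, the base of the exponential is found up to an additive absolute constant. The nested reduction scheme, used with a one-dimensional method based on divided differences and known curvature bounds, is proved correct despite the non-smoothness of the reduced functions. For fixed $N$ and small fixed $\sigma$, its expected cost on the hardest functions is of exact order $\ln^N(1/\varepsilon)$.

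**KEYWORDS**

Multiextremal optimization; smoothed complexity; Lipschitz derivatives; numerical derivatives; dimensionality reduction; lower bounds

## 1. Introduction

Consider the global optimization problem

$$\min\{\varphi(y):y\in D\},\qquad D=[0,1]^N. \tag{1}$$

An evaluation of the function is called a *trial*, and the least value found so far is the *record*. Trials are assumed to be expensive, and only their number $T$ is counted.

A guarantee of accuracy requires prior information. For $0<L\le M$, let $\mathcal F(L,M)$ be the class of continuously differentiable functions such that

$$-\tfrac L2|y-x|^2\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac M2|y-x|^2,\qquad x,y\in D, \tag{2}$$

where $|\cdot|$ is the Euclidean norm. The case $M=L$ is the Lipschitz condition for the gradient. The left inequality gives the quadratic minorants used in methods with derivatives [3,12,22]. A method is called *reliable* on a class if, for every function in the class and every outcome of its random choices, it stops with a record within $\varepsilon$ of the minimum.

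Gergel and Goryachih [13] combined a one-dimensional method using numerical derivatives with the nested dimensionality reduction scheme [21], and obtained good experimental results. Their work raises three questions. The reduced functions are not smooth, and their kinks may multiply with the dimension: does this harm correctness or cost? The nested scheme makes redundant trials: how many? Is anything lost when exact derivatives are replaced by numerical ones?

Worst-case theory says little about these questions. For fixed $N$, every reliable method needs on the order of $\varepsilon^{-N/2}$ trials [19], and a uniform grid attains this order. Logarithmic bounds are known when the function grows quadratically away from its minimizer [9,18,23], and there are instance-dependent bounds in terms of near-optimal sets [1]. These bounds depend on properties of the function that (2) does not control. Results on generic quadratic growth, such as [8], are qualitative.

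We use smoothed analysis in the sense of Spielman and Teng [20]. An arbitrary function $\varphi$ is fixed, and the method is applied to the *tilted* function

$$\varphi^\xi(y)=\varphi(y)-\langle\xi,y\rangle,\qquad \xi\text{ uniform on }[0,\sigma]^N. \tag{3}$$

Its minimum over $D$ is denoted by $\varphi^*$. Tilting preserves (2), and a shift of the cube $[0,\sigma]^N$ can be absorbed into $\varphi$. Random linear terms are known to isolate the optimum in discrete problems [2,17]. Smoothed bounds are also known for low-rank quasi-concave minimization [16], and Cortild and Cartis [7] studied convex and gradient-dominated functions. We know of no such bound for general multiextremal functions satisfying (2).

Throughout the paper, $c$ and $C$ are positive absolute constants, and

$$\kappa=\frac L\sigma,\qquad \mu=\frac{\kappa}{1+L/M}.$$

The main result is that, for $\varepsilon\le M$, reliable methods using only function values achieve

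$$\mathsf E\,T\le CN^7\ln\frac{2M}L\;\min\left\{\sqrt{1+\kappa},\ \sqrt\mu+7\right\}^N\ln\frac{2MN}\varepsilon \tag{4}$$

for every $\varphi\in\mathcal F(L,M)$. Conversely, if $\sigma\le M/2$, there is a function in the class on which every reliable method, even one using exact derivatives, has

$$\mathsf E\,T\ge\frac{c}{\ln(2+1/\kappa)}\left(\frac{1+\kappa}{1+L/M}\right)^{N/2}\ln\frac{\sigma}{144N^3\varepsilon}. \tag{5}$$

For $M\ge NL$ we have $(1+L/M)^{N/2}\le\sqrt e$, so the base of the exponential is exactly $\sqrt{1+\kappa}$. For a Lipschitz gradient ($M=L$), the base lies between $\sqrt{\kappa/2}$ and $\sqrt{\kappa/2}+7$.

Section 2 describes a one-dimensional algorithm. Section 3 bounds the near-optimal sets of a tilted function. Section 4 analyses the nested scheme. Section 5 proves (4). Section 6 proves (5) and determines the redundancy of the nested scheme.

## 2. One-dimensional algorithm utilizing numerical derivatives

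Call a continuous function $g$ on $[0,1]$ *$L$-semiconcave* if $g(t)-Lt^2/2$ is concave. Such a function may have kinks. On any interval $[\alpha,\beta]$ it is bounded below by the parabola

$$p(t)=g(\alpha)+\dot z\,(t-\alpha)-\tfrac L2(t-\alpha)(\beta-t),\qquad \dot z=\frac{g(\beta)-g(\alpha)}{\beta-\alpha}. \tag{6}$$

Indeed, $g-p$ is concave and vanishes at both ends. This is Brent's minorant [4], and $\dot z$ is the numerical derivative used in [13].

Fix an integer $J\ge0$, and put $G_j=\{k2^{-j}:0\le k\le2^j\}$.

**Algorithm 1.** Make trials at $0$ and $1$, and repeat the following rules.

*Rule 1.* For each interval between neighbouring trial points that is longer than $2^{-J}$, compute its characteristic $R$, the minimum of (6) over the interval.

*Rule 2.* Stop if no such interval has a characteristic below the record.

*Rule 3.* Make a trial at the midpoint of the interval with the least characteristic, taking the leftmost one in case of a tie.

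**Lemma 2.1:** *For an $L$-semiconcave function $g$, Algorithm 1 returns $g^*=\min_{G_J}g$. Every interval $[\alpha,\beta]$ that it bisects satisfies*

$$\tfrac12\big(g(\alpha)+g(\beta)\big)\le g^*+\tfrac L4(\beta-\alpha)^2. \tag{7}$$

**Proof:** All trial points belong to $G_J$. While the record exceeds $g^*$, a minimizer over $G_J$ lies inside an interval longer than $2^{-J}$, and that interval has $R\le g^*$. So the algorithm does not stop early. This observation and Rule 2 also show that every bisected interval has $R\le g^*$.

For a bisected interval, $R$ is smaller than both end values. Hence $p(t)=R+\frac L2(t-u)^2$ for some $u\in(\alpha,\beta)$. Averaging over $t=\alpha,\beta$ gives (7). ■

## 3. Near-optimal sets of a tilted function

All the upper bounds rest on the following inequality. It is a dual form of a lower bound for the entropic transport cost, which follows from the dynamic formulation of the Schrödinger problem [11]. Related integrals are estimated in [6]. We give a short direct proof.

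**Lemma 3.1:** *Let $f$ and $g$ be real measurable functions on measurable sets $X,\Xi\subset\mathbb R^n$, and suppose that*

$$\Delta(x,\xi)=f(x)+g(\xi)-\langle x,\xi\rangle\ge0\quad\text{on }X\times\Xi.$$

*Then, for every $\theta>0$ and every nonnegative $a\in L^2(X)$,*

$$\int_\Xi\Big(\int_Xe^{-\theta\Delta(x,\xi)}a(x)\,dx\Big)^2d\xi\le\Big(\frac{2\pi}\theta\Big)^n\int_Xa(x)^2\,dx. \tag{8}$$

**Proof:** Take bounded nonnegative functions $a$ and $b$ with bounded supports, and put

$$H(\zeta)=\zeta^{n/2}\int_\Xi\int_Xe^{-\zeta\Delta(x,\xi)}a(x)b(\xi)\,dx\,d\xi,\qquad\operatorname{Re}\zeta\ge0.$$

Since $\Delta\ge0$, this function is holomorphic in the open half-plane, continuous in the closed one, and of polynomial growth.

For $\zeta=it$ with $t\ne0$ real, the kernel equals $e^{-itf(x)}e^{it\langle x,\xi\rangle}e^{-itg(\xi)}$. The outer factors have modulus one, so Plancherel's theorem gives

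$$|H(it)|\le(2\pi)^{n/2}\|a\|_2\|b\|_2.$$

By the Phragmén–Lindelöf principle, the same bound holds at $\zeta=\theta$. Taking the supremum over $b$ and applying monotone convergence in $a$ gives (8). ■

For $\lambda>0$, define the Moreau envelope of the tilted function by

$$F_\lambda(w)=\min_{y\in D}\Big\{\varphi^\xi(y)+\tfrac\lambda2|y-w|^2\Big\},\qquad w\in\mathbb R^N. \tag{9}$$

Its minimum is $\varphi^*$.

**Theorem 3.2:** *For every continuous $\varphi$ on $D$ and all $\lambda,\theta>0$,*

$$\mathsf E\Big(\int_{\mathbb R^N}e^{-\theta(F_\lambda(w)-\varphi^*)}dw\Big)^2\le\Big[\frac{2\pi}\theta\Big(\frac1\sigma+\frac1\lambda\Big)\Big]^N. \tag{10}$$

**Proof:** We first remove the boundary by reflection. Extend $\psi(y)=\varphi(y)-\frac\sigma2|y|^2$ to $\mathbb R^N$ so that it is invariant under reflections in all hyperplanes $y_i=k$, $k\in\mathbb Z$. Put $\bar\varphi=\psi+\frac\sigma2|y|^2$. For every $\xi\in\mathbb R^N$,

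$$\bar\varphi(y)-\langle\xi,y\rangle=\psi(y)+\tfrac\sigma2|y-\xi/\sigma|^2-\tfrac1{2\sigma}|\xi|^2. \tag{11}$$

Let $m(\xi)$ be the minimum of (11) over $\mathbb R^N$. Let $\bar F(w,\xi)$ be the envelope (9) of this function, with the minimum taken over $\mathbb R^N$.

The map that folds $\mathbb R^N$ onto $D$ preserves $\psi$ and does not increase the distance to any point of $D$. For $\xi\in[0,\sigma]^N$ it follows that $m(\xi)=\varphi^*$. Also, $\bar F(\cdot,\xi)\le F_\lambda$. It therefore suffices to bound, uniformly in $R$, the mean square of

$$Y_R(\xi)=\int_{\|w-\xi/\sigma\|_\infty\le R}e^{-\theta(\bar F(w,\xi)-m(\xi))}\,dw.$$

Put $v=w+\xi/\lambda$. Completing the square gives

$$0\le\bar F(w,\xi)-m(\xi)=\bar F(v,0)+\Big(\frac{|\xi|^2}{2\lambda}-m(\xi)\Big)-\langle v,\xi\rangle,$$

which has the form required in Lemma 3.1.

Let $k$ be a positive integer. As $\xi$ ranges over $[0,k\sigma]^N$, the points $v$ that occur in $Y_R$ lie in a cube of side $k(1+\sigma/\lambda)+2R$. By (11), $Y_R$ is invariant under reflections in the hyperplanes $\xi_i\in\sigma\mathbb Z$. Applying (8) with $a=1$, we obtain

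$$(k\sigma)^N\,\mathsf E\,Y_R^2=\int_{[0,k\sigma]^N}Y_R^2\,d\xi\le\Big(\frac{2\pi}\theta\Big)^N\big(k(1+\sigma/\lambda)+2R\big)^N.$$

Divide by $(k\sigma)^N$, let $k\to\infty$, and then let $R\to\infty$. ■

The constant in (10) is sharp. For $\varphi=\frac\sigma2|y|^2$, the ratio of the two sides tends to one as $\theta\to\infty$.

Write $B(w,r)$ for a closed ball and $\omega_N$ for the volume of the unit ball. Let

$$K_t=\{y\in D:\varphi^\xi(y)\le\varphi^*+t\}.$$

**Corollary 3.3:** *For every continuous $\varphi$ and all $\lambda,r,t>0$,*

$$\mathsf E\operatorname{vol}\{F_\lambda\le\varphi^*+\tfrac\lambda2r^2\}\le C\sqrt N\,\omega_Nr^N(1+\lambda/\sigma)^{N/2}, \tag{12}$$

$$\mathsf E\operatorname{vol}\big(K_t+B(0,r)\big)\le C\sqrt N\,\omega_N\big(\sqrt{2t/\sigma}+r\big)^N. \tag{13}$$

**Proof:** Take $\theta=N/(\lambda r^2)$. On the set in (12), the integrand of (10) is at least $e^{-N/2}$. Stirling's formula gives $(2\pi e/N)^{N/2}\le C\sqrt N\omega_N$, and (12) follows.

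On $K_t+B(0,r)$ we have $F_\lambda\le\varphi^*+\frac\lambda2(r^2+2t/\lambda)$. For $\lambda=\sqrt{2t\sigma}/r$,

$$(r^2+2t/\lambda)(1+\lambda/\sigma)=\big(\sqrt{2t/\sigma}+r\big)^2.$$

So (12) implies (13). ■

## 4. Nested dimensionality reduction scheme

This section needs only a coordinatewise assumption:

$$\varphi\text{ is continuous and }L_i\text{-semiconcave in the variable }y_i,\qquad1\le i\le N. \tag{14}$$

It holds, in particular, when the $i$th partial derivative has Lipschitz constant $L_i$, as assumed in [13].

Let $J$ be the least nonnegative integer with $4^{-J}\sum_iL_i\le8\varepsilon$. Define the reduced functions

$$\varphi_i(y_1,\dots,y_i)=\min_{y_{i+1},\dots,y_N\in G_J}\Big\{\varphi(y)-\sum_{k>i}\xi_ky_k\Big\},\qquad0\le i\le N. \tag{15}$$

The nested scheme computes $\varphi_{i-1}(y_1,\dots,y_{i-1})$ by applying Algorithm 1, with the constant $L_i$, to

$$t\mapsto\varphi_i(y_1,\dots,y_{i-1},t)-\xi_it. \tag{16}$$

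Each value of $\varphi_i$ is computed recursively. Adding a constant to (16) does not change the trial points. The scheme can therefore be run on the values of $\varphi^\xi$, without knowledge of $\xi$.

**Theorem 4.1:** *Under condition (14), the nested scheme finds the minimum of $\varphi^\xi$ to accuracy $\varepsilon$ for every $\xi$. Its number of trials satisfies*

$$\mathsf E\,T\le\big(\mathsf E\,T^2\big)^{1/2}\le\prod_{i=1}^N\Big(2+3J\sqrt{L_i/\sigma}\Big). \tag{17}$$

**Proof:** *Correctness.* A minimum of concave functions is concave. Hence (16) is $L_i$-semiconcave, however many kinks it has (see also [5]). By Lemma 2.1 and induction, the scheme returns the minimum of $\varphi^\xi$ over $G_J^N$.

By (6), the $i$th coordinate of any point can be moved to an adjacent point of $G_J$ while increasing the function by at most $L_i4^{-J}/8$. Applying this to each coordinate of a global minimizer proves the accuracy.

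*One-dimensional estimate.* Put $X_0=\{0,1\}$ and $X_j=G_j\setminus G_{j-1}$ for $1\le j\le J$. Let $g$ be $L$-semiconcave and let $\eta$ be uniform on $[0,\sigma]$. Denote by $S(\eta)$ the set of trial points of Algorithm 1 for $g(t)-\eta t$. We claim that, for every $a:X_j\to[0,\infty)$,

$$\mathsf E\Big(\sum_{t\in X_j\cap S(\eta)}a(t)\Big)^2\le\frac{c_j^2}{|X_j|}\sum_{t\in X_j}a(t)^2, \tag{18}$$

where $c_0=2$ and $c_j=3\sqrt{L/\sigma}$ for $j\ge1$.

For $j=0$, this is the Cauchy–Schwarz inequality. For $j\ge1$, the points of $X_j$ are the midpoints of the intervals of $G_{j-1}$, which have length $h=1/|X_j|$. Extend $a$ to be constant on each of these intervals. Let $f$ be the piecewise linear interpolant of $g$ on $G_{j-1}$, and put

$$\Delta(t,\eta)=f(t)-\eta t-\min_{0\le u\le1}\big(f(u)-\eta u\big).$$

The minimum here is at least the minimum of $g(u)-\eta u$ over $G_J$. By (7), the mean of $\Delta$ over a bisected interval of $G_{j-1}$ is therefore at most $Lh^2/4$. With $\theta=2/(Lh^2)$, Jensen's inequality gives

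$$\sum_{t\in X_j\cap S(\eta)}a(t)\le\frac{\sqrt e}h\int_0^1e^{-\theta\Delta(t,\eta)}a(t)\,dt.$$

By Lemma 3.1, the mean square of the right-hand side is at most $\pi e(L/\sigma)\int_0^1a^2$. Since $\pi e<9$, this proves (18).

*Passage through the levels.* Fix $(j_1,\dots,j_N)\in\{0,\dots,J\}^N$. Consider the trials made in computing $\varphi_i(y_1,\dots,y_i)$, and let $a_i$ count those with $y_k\in X_{j_k}$ for all $k>i$. Then $a_i$ depends only on $y_1,\dots,y_i$ and $\xi_{i+1},\dots,\xi_N$. Moreover, $a_N=1$ and

$$a_{i-1}(y_1,\dots,y_{i-1})=\sum_ta_i(y_1,\dots,y_{i-1},t),$$

where $t$ runs over the trial points for (16) that lie in $X_{j_i}$.

Let $\|a_i\|$ be the root mean square of $a_i$ when $\xi$ is as in (3) and the $y_k$ are uniform on $X_{j_k}$, all independently. Fix $y_1,\dots,y_{i-1}$ and $\xi_{i+1},\dots,\xi_N$. Neither $\varphi_i$ nor $a_i$ depends on $\xi_i$, so (18) applies with $\eta=\xi_i$ and $L=L_i$. Averaging over the fixed variables gives

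$$\|a_{i-1}\|\le c_{j_i}\|a_i\|.$$

Finally, $T$ is the sum of the counts $a_0$ over all $(j_1,\dots,j_N)$. Minkowski's inequality gives (17). ■

## 5. Multidimensional algorithms with logarithmic cost

From now on, $\varphi\in\mathcal F(L,M)$ and $\varepsilon\le M$. For each $w\in\mathbb R^N$, the function

$$h_w(y)=\varphi^\xi(y)+\tfrac L2|y-w|^2$$

is convex on $D$. Both algorithms below minimize such functions locally, using numerical derivatives. Neither algorithm uses $\xi$ or $\sigma$.

### 5.1. Convex subproblems

The cube $D$ is counted as one of its own faces.

**Lemma 5.1:** *Let $Q$ be a compact convex subset of a face of $D$, with nonempty interior in that face and diameter at most $4r$. Let $0<\delta\le1$. A trial point $x\in Q$ with $h_w(x)\le\min_Qh_w+\delta Lr^2$ can be found using at most $CN^2\ln(2M/(\delta L))$ function values.*

**Proof:** By (2), one-sided differences with a sufficiently small step estimate $\nabla h_w$ to within $\delta Lr/8$, using $N+1$ trials in $D$.

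One such estimate at a point of $Q$ gives an affine function $a$ with $|h_w-a|\le b$ on $Q$, where $b=17Mr^2$. The convex body

$$Q_0=\{y\in Q:a(y)\le\min_Qa+2b\}$$

contains a minimizer $x^*$ of $h_w$ over $Q$, and $h_w\le h_w(x^*)+4b$ on $Q_0$.

Apply the centre-of-gravity method [19] to $Q_0$ with the estimated gradients. If an estimate vanishes along the face, the current point is already accurate enough. Otherwise, each cut leaves at most the fraction $1-1/e$ of the volume [14].

Put $\alpha=\delta Lr^2/(8b)$. After $CN\ln(1/\alpha)$ cuts, some point $x'$ of $x^*+\alpha(Q_0-x^*)$ has been removed, say by the cut at $x$. Convexity then gives

$$h_w(x)\le h_w(x')+4r\cdot\delta Lr/8\le h_w(x^*)+4\alpha b+\delta Lr^2/2=h_w(x^*)+\delta Lr^2.$$

The best of the centres is returned. ■

### 5.2. Covering along random rays

Put $\tau=1/(10N)$. The algorithm works in stages and maintains a lower bound $\ell$, a gap $\gamma$ and a compact set $A\subset D$. Let

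$$s=\sqrt{\gamma/L},\qquad\rho(w)=\min_{y\in D}\Big(|y-w|^2+\tfrac2L(\varphi^\xi(y)-\ell)\Big)^{1/2},$$

so that $F_L=\ell+\frac L2\rho^2$. At the start of every stage the following conditions will hold:

$$\ell\le\varphi^*\le\text{record}\le\ell+\gamma,\qquad A\text{ contains all global minimizers},\qquad\rho\le5s/\sqrt\tau\ \text{ on }A. \tag{19}$$

Since $\ell\le\varphi^*$, the function $\rho$ is a minimum of 1-Lipschitz functions, and so it is 1-Lipschitz.

For $\operatorname{dist}(w,D)\le r$, the *test* $(w,r)$ applies Lemma 5.1 with $Q=D\cap B(w,2r)$ and $\delta=\tau/2$. The test *passes* if the resulting point satisfies

$$h_w(x)\ge\ell+\tfrac L2(1+5\tau)r^2.$$

On $D\setminus Q$ we have $h_w\ge\ell+2Lr^2$. Therefore

$$\text{pass}\ \Rightarrow\ \rho(w)^2\ge(1+4\tau)r^2,\qquad\text{failure}\ \Rightarrow\ \rho(w)^2<(1+5\tau)r^2. \tag{20}$$

**Algorithm 2.** From a numerical gradient at the centre of $D$, form an affine function $a$ with $|\varphi^\xi-a|\le MN/4$ on $D$. Make a trial at a minimizer of $a$. Put $\ell=\min_Da-MN/4$, $\gamma=MN$ and $A=D$. While $\gamma>\varepsilon$, perform the following stage.

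*Rule 1.* Choose a maximal set $U\subset A$ with pairwise distances greater than $\tau s$. Put $r_j=(1+\tau)^js$, and let $n$ be the least index with $r_n\ge5s\tau^{-3/2}$.

*Rule 2.* Draw $z$ uniformly from $U$ and $v$ uniformly from $B(0,1)$. Put $w_j=z+r_jv$. Run the tests $(w_j,r_j)$ for $j=0,1,\dots$ until the first failure.

*Rule 3.* If the failure has index $j$, *select* the pair $(w_i,r_i)$ with $i=\max(j-1,0)$. Delete from $U$ all points of $B(w_i,r_i)$. If $U$ is not empty, return to Rule 2.

*Rule 4.* Intersect $A$ with the union of the balls $B(w,(1+\tau)r)$ over those selected pairs that satisfy $\tau r^2\le2s^2$.

*Rule 5.* If all selected pairs passed their tests, increase $\ell$ by $\tau\gamma/2$. In either case, replace $\gamma$ by $(1-\tau/2)\gamma$.

**Theorem 5.2:** *Algorithm 2 is reliable on $\mathcal F(L,M)$. For every $\varphi$ in this class and every $\varepsilon\le M$,*

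$$\mathsf E\,T\le CN^7\ln\frac{2M}L\,(1+\kappa)^{N/2}\ln\frac{2MN}\varepsilon,$$

*where the expectation is over $\xi$ and the random choices of the algorithm.*

**Proof:** *A stage is finite.* Conditions (19) hold initially, because then $\rho^2\le N+2s^2\le3s^2$ on $D$. Assume that they hold at the start of a stage.

We have $\rho(w_n)\le\rho(z)+r_n\le(1+\tau)r_n$. By (20), a failure occurs no later than index $n$. Each execution of Rule 3 deletes at least the point $z$, so the stage ends.

Every selected pair satisfies

$$\rho(w_i)\le(1+5\tau)r_i. \tag{21}$$

If the pair failed its test, this follows from (20). Otherwise the next test failed, and

$$\rho(w_i)\le\rho(w_{i+1})+\tau r_i\le\big((1+\tau)\sqrt{1+5\tau}+\tau\big)r_i\le(1+5\tau)r_i.$$

*Conditions (19) are preserved.* Each $y\in A$ is within $\tau s$ of a deleted point. Hence $y\in B(w,(1+\tau)r)$ for some selected pair $(w,r)$. If this pair passed its test, then

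$$\varphi^\xi(y)-\ell\ge\tfrac L2\big(\rho(w)^2-|y-w|^2\big)\ge\tfrac L2\tau r^2. \tag{22}$$

Selected pairs with $\tau r^2>2s^2$ have passed, and for them the right-hand side of (22) exceeds $\gamma$. Thus Rule 4 loses no global minimizer.

If all selected pairs passed, (22) gives $\varphi^*\ge\ell+\tau\gamma/2$. Otherwise a test of radius $s$ failed, and its trial point has value below $\ell+\frac12(1+5\tau)\gamma\le\ell+\frac34\gamma$. In both cases Rule 5 preserves the first condition.

By (21), on the new set $A$ we have

$$\rho\le(2+6\tau)s\sqrt{2/\tau}\le4s/\sqrt\tau.$$

Increasing $\ell$ does not increase $\rho$, and the new value of $s$ is at least $0.97s$. This gives the third condition. When the algorithm stops, $\gamma\le\varepsilon$, so it is reliable.

*The length of a stage.* Fix $\xi$, and put

$$S_i=\{F_L\le\varphi^*+\tfrac L2(1+5\tau)^2r_i^2\},\qquad m=\sum_{i=0}^{n-1}\frac{\operatorname{vol}S_i}{\omega_Nr_i^N}.$$

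By (21) and $\ell\le\varphi^*$, a selected point $w_i$ belongs to $S_i$.

Consider one execution of Rules 2 and 3, conditionally on the current set $U$. Let $\nu$ be the number of deleted points, and let $\nu_i(w)=|U\cap B(w,r_i)|$. Given $z$, each $w_i$ is uniform in $B(z,r_i)$. Hence

$$\mathsf E\,\frac1\nu\le\frac1{|U|}\sum_{i<n}\ \sum_{z\in U}\int_{S_i\cap B(z,r_i)}\frac{dw}{\nu_i(w)\,\omega_Nr_i^N}\le\frac m{|U|}. \tag{23}$$

Consequently $m\ge1$, and $\mathsf E\,\nu\ge|U|/m$ by Jensen's inequality. (Progress arguments of this kind are familiar from randomized set covering; see [15].)

The balls of radius $\tau s/2$ about the initial points of $U$ are disjoint. On them $\rho\le2\tau r_n\le r_{n-1}$, so they lie in $S_{n-1}$. Initially, therefore,

$$|U|\le m\big(2r_{n-1}/(\tau s)\big)^N\le m\,(10\tau^{-5/2})^N.$$

After $\lceil mN\ln(10\tau^{-5/2})\rceil$ executions, the expected size of $U$ is at most $m$. Each further execution deletes at least one point. Given $\xi$, the expected number of executions in the stage is thus at most $CmN\ln(2N)$.

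*The total cost.* The radii used at each stage are deterministic, and $n\le CN\ln(2N)$. Since $(1+5\tau)^N\le\sqrt e$, inequality (12) gives

$$\mathsf E\,m\le CN^{3/2}\ln(2N)(1+\kappa)^{N/2}.$$

One execution makes at most $n+1$ tests. Each test costs at most $CN^2\ln(2N)\ln(2M/L)$ trials. There are at most $CN\ln(2MN/\varepsilon)$ stages. Multiplying these estimates and using $N^{13/2}\ln^4(2N)\le CN^7$ completes the proof. ■

### 5.3. Use of the upper curvature bound

Algorithm 2 excludes points by the left inequality in (2). Using the right inequality as well replaces $L$ by

$$\Lambda=\frac{LM}{L+M}=\mu\sigma.$$

Let a global minimizer $z$ lie in the relative interior of a face $\Gamma$, and let $w\in\Gamma$. The gradient at $z$ is orthogonal to $\Gamma$. At the point $x=z+\frac L{L+M}(w-z)$, inequality (2) therefore gives

$$h_w(x)\le\varphi^*+\tfrac\Lambda2|w-z|^2. \tag{24}$$

We use a theorem of Erdős and Rogers [10]: $\mathbb R^k$ can be covered by equal balls so that no point is covered more than $Ck\ln(2k)$ times.

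Put $r_j=\sqrt N(1+1/N)^{-j}$ and $t_j=(1+1/N)\Lambda r_j^2/2$. For each face $\Gamma$ of positive dimension, let $W_0(\Gamma)$ consist of its centre. For $j\ge1$, take an Erdős–Rogers covering of the affine hull of $\Gamma$ by balls of radius $r_j$. Let $W_j(\Gamma)$ consist of the projections onto $\Gamma$ of the centres of those balls that meet $\Gamma$. Every point of $\Gamma$ is then within $r_j$ of $W_j(\Gamma)$.

An *item* is a triple $(\Gamma,j,w)$ with $w\in W_j(\Gamma)$. To *insert* an item, apply Lemma 5.1 on $\Gamma\cap B(w,r_j)$ with $r=r_j$ and $\delta=1/(4N)$. Then place the item in a queue with the characteristic $R=h_w(x)-t_j$. No item is inserted twice.

**Algorithm 3.** Make trials at all vertices of $D$, insert all items with $j=0$, and repeat the following rules.

*Rule 1.* Stop if no item in the queue has a characteristic below the record minus $\varepsilon$.

*Rule 2.* Remove an item $(\Gamma,j,w)$ with the least characteristic. Insert all items $(\Gamma,j+1,w')$ with $|w'-w|\le2r_j$.

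**Theorem 5.3:** *The deterministic Algorithm 3 is reliable on $\mathcal F(L,M)$. For every $\varphi$ in this class and every $\varepsilon\le M$,*

$$\mathsf E\,T\le CN^7\ln\frac{2M}L\,(\sqrt\mu+7)^N\ln\frac{2MN}\varepsilon.$$

**Proof:** The record is at most $R+t_j$ for every inserted item. Hence only items with $t_j>\varepsilon$ are removed. There are at most $CN\ln(2MN/\varepsilon)$ such indices $j$, so the algorithm stops.

If a vertex is a global minimizer, the record equals $\varphi^*$ from the start. Otherwise, take a minimizer $z$ in the relative interior of a face $\Gamma$, and choose $w_j\in W_j(\Gamma)$ with $|w_j-z|\le r_j$. By (24) and $\Lambda\ge L/2$, each item $(\Gamma,j,w_j)$ has $R\le\varphi^*$. Removing one of these items ensures that the next has been inserted, so the queue always contains one of them. In both cases the final record is at most $\varphi^*+\varepsilon$, and every removed item has $R\le\varphi^*$.

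Now fix any face $\Gamma$ of dimension $k\ge1$ and an index $j$. Let $K$ be the set of points of $\Gamma$ at which $\varphi^\xi\le\min_\Gamma\varphi^\xi+t_j$. For a removed item $(\Gamma,j,w)$, its trial point $x$ belongs to $K$ and $|x-w|\le r_j$. Hence the covering ball of every inserted item $(\Gamma,j+1,w')$ lies within distance $5r_j$ of $K$.

Up to an additive constant, the restriction of $\varphi^\xi$ to $\Gamma$ is a tilted function of $k$ variables. By (13) and the multiplicity bound, the expected number of these inserted items is at most

$$Ck^{3/2}\ln(2k)\Big(\frac{\sqrt{2t_j/\sigma}+5r_j}{r_{j+1}}\Big)^k\le CN^2(\sqrt\mu+5)^k.$$

There are $\binom Nk2^{N-k}$ faces of dimension $k$. Summing over the faces gives at most $CN^2(\sqrt\mu+7)^N$ items for each $j$. This bound also covers the $3^N$ vertices and initial items. It remains to multiply by the number of indices $j$ and by the cost in Lemma 5.1. ■

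Theorems 5.2 and 5.3 together give (4).

## 6. Lower bounds and comparison of the methods

In this section a trial may return the function on an arbitrarily small neighbourhood of the trial point. In particular, it may return exact derivatives of every order that exists.

**Theorem 6.1:** *Let $\sigma\le M/2$, $\varepsilon<\sigma/(144N^3)$ and $\varphi(y)=\frac\sigma2|y|^2$. Every method that is reliable on $\mathcal F(L,M)$ satisfies (5).*

**Proof:** Up to a constant, $\varphi^\xi(y)=\frac\sigma2|y-z|^2$, where $z=\xi/\sigma$ is uniform on $D$. With probability at least $1/2$, the ball $B(z,1/(4N))$ lies in $D$. Fix such a $z$, and fix the random choices of the method. Put

$$\alpha=L+\sigma,\qquad\beta=M-\sigma,\qquad q^2=\frac{1+L/M}{1+\kappa},\qquad r(u)=\Big(q^2|u-z|^2+\frac{9\varepsilon}\alpha\Big)^{1/2}.$$

The function $r$ is $q$-Lipschitz. Since $L/M\le\kappa/2$, we have $1-q\ge\kappa/(4+4\kappa)$.

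*Every ball $B(u,r(u))$ with $u\in D$ contains a trial point.* Let $b$ be the radial function about $u$ that vanishes outside this ball and whose radial derivative at distance $t\le r(u)$ is

$$\min\{\beta t,\ \alpha(r(u)-t)\}.$$

Its gradient is Lipschitz, and its Hessian has eigenvalues in $[-\alpha,\beta]$ almost everywhere. Hence $\varphi^\xi+b\in\mathcal F(L,M)$. Moreover,

$$b(y)\le-\frac{\alpha\beta}{2(L+M)}r(u)^2+\frac\beta2|y-u|^2.$$

Minimizing over the segment $[z,u]$ gives

$$\min_D(\varphi^\xi+b)-\varphi^*\le\frac{\sigma\beta}{2M}|u-z|^2-\frac{\alpha\beta}{2(L+M)}r(u)^2=-\frac{9\beta\varepsilon}{2(L+M)}<-\varepsilon.$$

If the ball contained no trial point, the method would run identically on $\varphi^\xi+b$. Its record would be at least $\varphi^*$, which contradicts reliability.

*Counting the trials.* Consider the measure $r(u)^{-N}du$. If a trial point $x$ belongs to $B(u,r(u))$, the Lipschitz property of $r$ gives

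$$r(u)\ge\max\{|u-x|,\ r(x)/2\},\qquad|u-x|\le\frac{r(x)}{1-q}.$$

The set of such $u$ therefore has measure at most

$$\omega_N\Big(1+N\ln\frac2{1-q}\Big)\le CN\omega_N\ln(2+1/\kappa). \tag{25}$$

Since $\alpha q^2\ge\sigma$, we have $r(u)^2\le(1+1/N)q^2|u-z|^2$ whenever $|u-z|^2\ge9N\varepsilon/\sigma$. Integrating from this radius to $1/(4N)$ shows that $D$ has measure at least

$$\frac{N\omega_N}{2\sqrt e}\,q^{-N}\ln\frac\sigma{144N^3\varepsilon}. \tag{26}$$

The number of trials is at least the ratio of (26) to (25). This holds with probability at least $1/2$, which proves (5). ■

**Corollary 6.2:** *Let all $L_i=L$, and let $\kappa\ge2$, $\varepsilon<\sigma/144$ and $\varphi=\frac\sigma2|y|^2$. The nested scheme of Section 4 has*

$$\mathsf E\,T\ge\Big(c\sqrt\kappa\,\ln\frac\sigma{144\varepsilon}\Big)^N.$$

*The same bound holds if each subproblem is solved separately by any one-dimensional method reliable on $\mathcal F(L,L)$, supplied with exact values and derivatives of the reduced functions.*

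**Proof:** Every subproblem at level $i$ has the objective $\frac\sigma2(t-z_i)^2$ plus a constant. If $z_i\in[1/4,3/4]$, the proof of Theorem 6.1 with $N=1$ and $M=L$ shows that this subproblem takes at least $2c\sqrt\kappa\ln(\sigma/(144\varepsilon))$ trials. Each trial at a level $i<N$ starts a new subproblem, so these numbers multiply. All the $z_i$ lie in $[1/4,3/4]$ with probability $2^{-N}$. ■

Table 1 collects the results for a Lipschitz gradient.

**Table 1.** Order of the number of trials on the hardest functions of $\mathcal F(L,L)$ as $\varepsilon\to0$, for $\kappa\ge2$, up to factors depending only on $N$.

| Setting | Function values only | Exact derivatives |
|---|---|---|
| No tilt, best method [19] | $(L/\varepsilon)^{N/2}$ | $(L/\varepsilon)^{N/2}$ |
| Random tilt, nested scheme | $\kappa^{N/2}\ln^N(1/\varepsilon)$ | $\kappa^{N/2}\ln^N(1/\varepsilon)$ |
| Random tilt, best method | $\kappa^{N/2}\ln(1/\varepsilon)$ | $\kappa^{N/2}\ln(1/\varepsilon)$ |

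The guarantees in the last two rows concern the tilted function. For the original function, the error can be as large as $\varepsilon+N\sigma$. Taking $\sigma=\varepsilon/N$ in (4) recovers the worst-case order up to a logarithm.

## 7. Conclusion

For functions on a cube with known curvature bounds, a random linear term reduces the cost of reliable global optimization from a power of $1/\varepsilon$ to an expected $O(\ln(1/\varepsilon))$ trials. For $\sigma\le M/2$, the exponential dependence on the dimension is determined exactly when $M\ge NL$, and up to an additive constant in the base for all $M\ge L$.

In this model the three questions raised by [13] have definite answers. Kinks of the reduced functions affect neither the validity of the minorant (6) nor the bound (17). For fixed $N$ and $\kappa\ge2$, the redundancy of the nested scheme is a factor of order $\ln^{N-1}(1/\varepsilon)$. Exact derivatives improve neither this order nor the optimal one.

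The analysis assumes exact function values and known constants, so it does not cover the adaptive estimation of Lipschitz constants used in [13]. It counts trials only, and the auxiliary computations of Algorithms 2 and 3 may be large. The exact base of the exponential for a fixed ratio $M/L$ remains open.
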